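# Importance sampling with an estimated behavior policy that is never worse than with the true one

Claude

*Autonomous unpublished manuscript*

**Abstract**
Regression importance sampling (RIS) replaces the behavior policy in an importance weight by its maximum likelihood estimate. Hanna, Niekum and Stone (2021) proved that its asymptotic variance is at most that of ordinary importance sampling (OIS), and asked for a finite-sample counterpart. Unmodified RIS can be worse than OIS at all but finitely many sample sizes. In this article, assuming known policies and known bounds on the return, we construct a safeguarded RIS estimator whose mean squared error is at most that of OIS at every sample size and in every environment, with no remainder term. It keeps the asymptotic variance of RIS whenever the importance-weighted return leaves an explicit interval with positive probability. A second estimator gives the same protection for unbounded weights and, under the same condition, is asymptotically at least as accurate as every regular RIS estimator. For finite action sets we show that the condition is also necessary: an estimator that is never worse than OIS must equal OIS on every data set whose weighted returns lie in the interval.

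**Keywords** Reinforcement learning · Off-policy evaluation · Importance sampling · Admissibility

## 1 Introduction

A reinforcement learning agent often has to judge one policy from data that another policy produced. The standard tool is *ordinary importance sampling* (OIS), which multiplies each observed return by a ratio of action probabilities. OIS is unbiased and needs no model of the environment, but its variance can be large. Since data is usually scarce, one would like to lower this variance without risking a worse estimate.

Hanna et al. (2021) showed that it helps to estimate the behavior policy even when that policy is known. Their *regression importance sampling* estimator, RIS($n$), fits the behavior policy by maximum likelihood using $n$ steps of history. Their main theorem (Corollary 2, with Corollary 1 as its one-step, on-policy version) is

$$\mathrm{Var}_{\mathrm A}(\mathrm{RIS}(n))\le \mathrm{Var}_{\mathrm A}(\mathrm{OIS}),\tag{1}$$

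where $\mathrm{Var}_{\mathrm A}$ is asymptotic variance. Their Sect. 9.2 suggests that RIS is always preferable and calls for a finite-sample analysis. The strongest later result that we know is due to Zhou et al. (2025), who expand the mean squared error (MSE) of RIS on $m$ trajectories up to a remainder of order $m^{-3/2}$. The remainder has no guaranteed sign, so the comparison with OIS is still asymptotic.

In this work we determine when the asymptotic gain in (1) can be combined with the exact inequality

$$\mathrm{MSE}(\text{estimator})\le\mathrm{MSE}(\mathrm{OIS})\quad\text{for every } m \text{ and every environment.}\tag{2}$$

OIS is unbiased, so (2) implies the same inequality for the finite-sample variances. We prove three results.

1. A safeguarded RIS estimator satisfies (2) (Theorem 1). It has the asymptotic variance of RIS whenever the weighted return leaves an explicit interval with positive probability. For returns in $[0,1]$, it suffices that the weighted return sometimes exceeds 1. If, in addition, the policy class is regular and (1) is strict, the estimator equals RIS with probability tending to one.
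2. A second estimator satisfies (2) with no bound on the weights (Theorem 2). Under the same interval condition, it is asymptotically at least as accurate as all regular RIS estimators at once.
3. For finite action sets, under a mild assumption that holds in every finite MDP, the interval condition cannot be weakened (Theorem 3). Where it fails, every estimator satisfying (2) equals OIS. It always fails in the on-policy case.

The positive results rest on one observation. Very slightly shrinking the weighted returns that fall outside the interval saves an amount of order $m^{-2}$ in MSE. A cautious switch from OIS to RIS can be made to cost less than this saving in every environment.

Section 2 gives background and shows why RIS needs a safeguard. Sections 3 and 4 present the two estimators, and Sect. 5 gives the converse. We then discuss related work, limitations and open problems. Proofs are in the appendices.

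## 2 Background

This section fixes the model and recalls the asymptotic theory that we build on.

### 2.1 Notation

States and actions take values in standard Borel spaces $\mathcal S$ and $\mathcal A$. A trajectory is $H=(S_0,A_0,\dots,S_{l-1},A_{l-1},G)$. The real number $G$, which we call the return, is the observed quantity whose mean we want. It plays the role of $\chi(H)$ in Hanna et al. (2021). Given the past, $A_t$ is drawn from the behavior policy $\pi_b(\cdot|S_t)$.

An *environment* specifies the law of each state given the past and the law of $G$ given all states and actions. Markov decision processes (MDPs) and partially observable MDPs are special cases. We identify an environment with the law $P$ of $H$. A mixture of environments is again an environment, because its actions still follow $\pi_b$.

The following assumption is in force throughout.

**Assumption 1** The evaluation policy $\pi$ and the behavior policy $\pi_b$ are known, and $\pi(\cdot|s)\ll\pi_b(\cdot|s)$ for all $s$. Returns lie in a known interval $[g_-,g_+]$ with $g_-\le0\le g_+$ and $g_-<g_+$.

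Define the weight, the weighted return, the value of $\pi$ and the variance of the weighted return by

$$w=\prod_{t=0}^{l-1}\frac{\pi(A_t|S_t)}{\pi_b(A_t|S_t)},\qquad f=wG,\qquad v=\mathbf E[f],\qquad\sigma^2=\mathrm{Var}(f).$$

Then $\mathbf E[w]=1$ and $v\in[g_-,g_+]$. We consider only environments with $\sigma^2<\infty$, since (2) is otherwise vacuous.

The data $D$ consist of $m$ independent trajectories, and a bar denotes an average over $D$. For an estimator $T$, we write $\mathrm{MSE}(T)=\mathbf E[(T-v)^2]$. For a closed interval $I$, $\mathrm{clip}_I(x)$ is the point of $I$ nearest to $x$.

### 2.2 Ordinary and regression importance sampling

The OIS estimate is $\bar f$, and $\mathrm{MSE}(\mathrm{OIS})=\sigma^2/m$.

Let $\Pi=\{\pi_\theta\}$ be a class of policies with a finite-dimensional parameter. The policies may use the last $n$ steps of history, they have the same support as $\pi_b$, and $\pi_{\theta_b}=\pi_b$ for some $\theta_b$. Let $\ell_\theta(H)$ be the sum of the log probabilities that $\pi_\theta$ gives to the actions in $H$. With $\hat\theta$ maximizing $\bar\ell_\theta$,

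$$\mathrm{RIS}=\frac1m\sum_{i=1}^m f(H_i)\exp\{\ell_{\theta_b}(H_i)-\ell_{\hat\theta}(H_i)\}.$$

Let $\psi=\nabla_\theta\ell_\theta|_{\theta_b}$. Under the usual regularity conditions for maximum likelihood, RIS has asymptotic variance

$$V_\Pi=\min_\beta\mathrm{Var}(f-\beta^\top\psi)\le\sigma^2$$

(Henmi et al. 2007; Zhou et al. 2025, Theorem 1). This gives (1).

**Definition 1** (*action score*) An action score is a sum $\sum_t b_t(S_0,A_0,\dots,S_t,A_t)$ of bounded measurable functions, each of which has mean zero when its last argument is drawn from $\pi_b(\cdot|S_t)$.

An action score has mean zero in every environment. Its sample average measures sampling error in the actions. Let $V_*$ be the infimum of $\mathrm{Var}(f-b)$ over all action scores $b$. This is the efficiency bound for non-Markov decision processes (Kallus and Uehara 2020).

For a regular class, truncating and recentering the per-step terms of $\psi$ shows that its coordinates are $L^2$ limits of action scores. Hence $V_*\le V_\Pi$ for every such class and every $n$.

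### 2.3 Finite-sample error of RIS

The next example is the classical cost of dividing by a random count (Stephan 1945; see also Li et al. 2015).

**Example 1** Take $l=1$, one state, two actions, a uniform $\pi_b$ and any $\pi$. Let $G=\pm1$ be a fair sign, independent of the action. Let $N\sim\mathrm{Bin}(m,1/2)$ count the first action, and put $X=(2N-m)/m$. For count-based RIS, symmetry between $N$ and $m-N$ gives

$$\frac{\mathrm{MSE}(\mathrm{RIS})}{\mathrm{MSE}(\mathrm{OIS})}=\frac m2\,\mathbf E\frac{\mathbf 1\{N>0\}}{N}\ge\mathbf E\frac{\mathbf 1\{|X|<1\}}{1-X^2}\ge\mathbf E\big[(1+X^2)\mathbf 1\{|X|<1\}\big]=1+\frac1m-2^{2-m}.$$

RIS is therefore strictly worse than OIS for every $m\ge5$. In particular, switching from OIS to RIS at some large sample size does not give (2).

## 3 Safeguarding regression importance sampling

We first find a small reduction in MSE that is available in every environment. We then use it to pay for the switch to RIS.

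### 3.1 Shrinking the overshoot

For a closed interval $I\ni0$, define the *overshoot* $u=f-\mathrm{clip}_I(f)$ and put $q=\mathbf E[u^2]$. Thus $q>0$ exactly when $\Pr(f\notin I)>0$.

**Definition 2** (*valid pair*) A pair $(I,\kappa)$ with $\kappa\in(0,1]$ is valid if $\mathrm{Cov}(f,u)\ge\kappa q$ in every environment.

For a valid pair and $\eta\ge0$,

$$\mathrm{MSE}(\mathrm{OIS})-\mathrm{MSE}(\mathrm{OIS}-\eta\bar u)=\frac{2\eta}{m}\mathrm{Cov}(f,u)-\eta^2\mathbf E[\bar u^2]\ge\Big(\frac{2\eta\kappa}m-\eta^2\Big)q.\tag{3}$$

The range of the return always gives a valid pair. A smaller interval is available under the next assumption, which holds whenever $\mathcal S$ and $\mathcal A$ are finite.

**Assumption 2** (*Finite actions*) The set $\mathcal A$ is finite, and every nonzero $\pi_b(a|s)$ is at least some $p>0$. The function $\rho(s)=\min_{a:\pi_b(a|s)>0}\pi(a|s)/\pi_b(a|s)$ attains its maximum at a state $s^*$.

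Under this assumption put

$$\omega=\rho(s^*)^l\in[0,1],\qquad I^*=[\omega g_-,\ \omega g_+].$$

**Lemma 1** *The pair $([g_-,g_+],1)$ is valid. Under Assumption 2, so is $(I^*,p^l)$.*

**Proof** See Appendix 1.

For the rest of this section and the next, fix a valid pair.

### 3.2 The safeguarded estimator

**Assumption 3** (*Bounded weights and scores*) The weight $w$ is bounded, and the coordinates of $\psi$ are action scores.

For finite $\mathcal S$ and $\mathcal A$, this holds for every class that is differentiable at $\theta_b$. By rescaling the return and the parameter, we may assume $|f|\le1$ and $|\psi|\le1$ in Euclidean norm. Then $|u|\le1$ as well.

For a universal constant $C_0\ge1$, set

$$\tau=\Big(\frac{C_0}{\kappa^2m}\Big)^{1/14},\qquad\zeta=\frac{\tau^{-5/2}}m,\qquad\eta=\frac\kappa{6m}.$$

For a symmetric matrix $M$, let $M_\tau$ be the matrix obtained by raising each eigenvalue below $\tau$ to $\tau$. From the data, compute

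$$\hat\Sigma=\overline{\psi\psi^\top},\qquad\hat c=\overline{f\psi},\qquad\hat\beta=(\hat\Sigma_\tau)^{-1}\hat c,\qquad\hat\Delta=\hat c^\top\hat\beta,\qquad\hat q=\overline{u^2}.$$

Here $\hat\Delta$ estimates the gain $\sigma^2-V_\Pi$, and $\mathrm{LIN}=\mathrm{OIS}-\hat\beta^\top\bar\psi$ is the linear approximation to RIS. Let $\widetilde{\mathrm{RIS}}$ be RIS clipped to $[\mathrm{LIN}-\zeta,\mathrm{LIN}+\zeta]$. If RIS is undefined, let it be LIN.

The *safeguarded RIS* estimator is

$$\mathrm{SRIS}=\hat\varphi^4\,\widetilde{\mathrm{RIS}}+(1-\hat\varphi^4)(\mathrm{OIS}-\eta\bar u),\qquad\hat\varphi=\mathrm{clip}_{[0,1]}\Big(\frac{\min(\hat\Delta,\hat q)}\tau-1\Big).\tag{4}$$

SRIS moves to RIS once the data show both a gain and an overshoot. The fourth power makes the move begin gently enough for (3) to cover its cost. No sample splitting is used.

### 3.3 Theoretical analysis

Regularity of maximum likelihood is needed only for the last part of our theorem.

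**Assumption 4** (*Regularity at $P$*) The point $\theta_b$ is interior to the parameter set. Near $\theta_b$, the first three derivatives of $\ell_\theta(h)$ are bounded uniformly in $h$. The matrix $\mathbf E[\psi\psi^\top]$ is nonsingular, and $\hat\theta\to\theta_b$ in probability.

**Theorem 1** *There is a universal constant $C_0$ for which the following hold under Assumption 3.*

*(a) For every $m\ge1$ and every environment,*

$$\mathrm{MSE}(\mathrm{SRIS})\le\mathrm{MSE}(\mathrm{OIS})-\frac{\kappa^2q}{12m^2}.$$

*(b) In every environment with $\Pr(f\notin I)>0$, we have $m\,\mathrm{MSE}(\mathrm{SRIS})\to V_\Pi$, and $\sqrt m(\mathrm{SRIS}-v)$ converges in law to $\mathcal N(0,V_\Pi)$.*

*(c) Suppose also that $V_\Pi<\sigma^2$. If Assumption 4 holds, or if $\mathcal S$ and $\mathcal A$ are finite and RIS is count-based RIS($n$), then $\Pr(\mathrm{SRIS}=\mathrm{RIS})\to1$.*

**Proof** See Appendix 2.

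Parts (a) and (b) allow any number of parameters, a singular Fisher information, and an inconsistent maximum likelihood estimate.

## 4 Correcting sampling error with unbounded weights

Gaussian policies can violate Assumption 3. We now remove that assumption and replace the target $V_\Pi$ by $V_*$. The estimator subtracts an action score from OIS, as LIN does, but only after testing that score on held-out data.

### 4.1 The tested error correction estimator

Subtracting an action score $b$ from $f$ lowers the variance by

$$\mathrm{gain}(b)=2\mathbf E[fb]-\mathbf E[b^2].$$

Fix a countable set of action scores that is dense among all action scores in $L^2(P)$ for every $P$. Appendix 3 constructs one. List all pairs of a score from this set and a positive integer as $(b_j,M_j)$, $j\ge1$. With $g_{\max}=\max(-g_-,g_+)$, define

$$\Gamma_j=2\min(w,M_j)\,G\,b_j-b_j^2-2g_{\max}\|b_j\|_\infty\big(1-\min(w,M_j)\big),\qquad L_j=\|\Gamma_j\|_\infty.$$

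Each $\Gamma_j$ is bounded, and its mean is a lower bound on $\mathrm{gain}(b_j)$. The last term accounts for the weight lost by clipping, a device from Bottou et al. (2013). Put $b_0=\Gamma_0=0$ and $L_0=0$.

Let $k=\lfloor m^{2/3}/2\rfloor$ and $J=\{0\le j\le m:L_j\le m\}$. For $k\ge1$ put

$$t_j=L_j\sqrt{\frac{2\log(8m^7/\kappa^2)}{k}}.$$

The *tested error correction* (TEC) estimator is computed in three steps.

1. Choose the first $j\in J$ that maximizes $\frac1k\sum_{i\le k}\Gamma_j(H_i)-t_j$, and set $\hat b=b_j$.
2. Set $O=1$ if $|u(H_i)|\ge1/m$ for some $k<i\le2k$. Otherwise set $O=0$.
3. Return

$$\mathrm{TEC}=\mathrm{OIS}-\Big(1-\frac1m\Big)\frac Om\sum_{i>2k}\hat b(H_i)-\frac\kappa{m^2}\bar u.\tag{5}$$

If $k=0$, we take $O=0$ and omit the middle term.

### 4.2 Theoretical analysis

Let $\Delta_m=\max_{j\in J}(\mathbf E[\Gamma_j]-2t_j)\ge0$, with $\Delta_m=0$ if $k=0$.

**Theorem 2** *For every $m\ge1$ and every environment,*

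$$\mathrm{MSE}(\mathrm{TEC})\le\mathrm{MSE}(\mathrm{OIS})-\frac{\kappa^2q}{2m^3}-\Big(1-\frac1m\Big)\Big(1-\frac{2k}m\Big)\Pr(O=1)\frac{\Delta_m}m.$$

*In every environment with $\Pr(f\notin I)>0$, we have $\limsup_m m\,\mathrm{MSE}(\mathrm{TEC})\le V_*$.*

**Proof** See Appendix 3.

## 5 When ordinary importance sampling cannot be improved

Both theorems promise an asymptotic gain only when $f$ can leave $I$. For $I=I^*$, no estimator avoids this restriction. Call a data set *feasible* if its returns lie in $[g_-,g_+]$ and all its actions have positive probability under $\pi_b$.

**Theorem 3** *Let Assumption 2 hold and fix $m$. Suppose that an estimator $T$ has $\mathrm{MSE}(T)\le\mathrm{MSE}(\mathrm{OIS})$ in every environment.*

*(a) $T=\mathrm{OIS}$ on every feasible data set whose weighted returns all lie in $I^*$.*

*(b) If $T$ is also unbiased in every environment, then $T=\mathrm{OIS}$ on every feasible data set.*

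**Proof** See Appendix 4.

Part (b) adapts a theorem of Godambe and Joshi (1965) from survey sampling. It shows that some bias is unavoidable in Theorems 1 and 2. Part (a) yields a complete characterization.

**Corollary 1** *Let Assumption 2 hold, and let $P$ be an environment with $V_*<\sigma^2$. The following are equivalent.*

1. *Some estimator satisfying (2) has $\limsup_m m\,\mathrm{MSE}<\sigma^2$ at $P$.*
2. *Some estimator satisfying (2) has $\limsup_m m\,\mathrm{MSE}\le V_*$ at $P$.*
3. *$P(f\notin I^*)>0$.*

*One estimator achieves statement 2 at all such $P$ simultaneously.*

**Proof** Statement 2 implies statement 1, and statement 1 implies statement 3 by Theorem 3(a). Statement 3 implies statement 2 by Theorem 2 with the pair $(I^*,p^l)$, and TEC does not depend on $P$. ∎

Three cases illustrate the result.

- **Deterministic evaluation policies.** Suppose that in each state $\pi$ omits an action that $\pi_b$ can take. Then $I^*=\{0\}$. Statement 3 fails only when $f=0$ almost surely, and then (2) forces zero error. So the full asymptotic gain is compatible with (2) in every environment.
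- **On-policy evaluation.** If $\pi=\pi_b$, then $I^*=[g_-,g_+]$, and the Monte Carlo average is the only estimator satisfying (2). This does not conflict with Proposition 2 of Hanna et al. (2021), which concerns noiseless outcomes and assumes that every action is seen in every observed state.
- **Unknown range.** If $\omega>0$ and (2) must hold for all bounded returns, we can apply Theorem 3(a) with arbitrarily wide ranges. Again only OIS qualifies. Some knowledge of the range is therefore necessary.

## 6 Related work

We compare our results with three lines of work and identify the ideas taken from each.

### 6.1 Importance sampling with an estimated behavior policy

The asymptotic benefit of estimated propensities goes back to Rosenbaum (1987), Hirano et al. (2003) and Henmi et al. (2007). Hanna et al. (2021) brought it to sequential problems. Li et al. (2015) and Xie et al. (2018) give non-asymptotic analyses for bandits and contextual bandits.

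The closest work is Zhou et al. (2025). Under boundedness, smoothness and nonsingularity assumptions, they prove $\mathrm{MSE}(\mathrm{RIS})=V_\Pi/m+O(m^{-3/2})$ and show that $V_\Pi$ does not increase with the history length. These analyses concern unmodified plug-in estimators, for which Example 1 rules out (2).

### 6.2 Variance reduction that does no harm

Kallus and Uehara (2019) construct off-policy estimators that are asymptotically no worse than OIS, weighted importance sampling and doubly robust estimators. Cohen and Fogarty (2020) and Jeunen and Gupta (2026) prove other asymptotic no-harm results. In finite samples, fitting a control variate has a cost (Nelson 1990), which Mani et al. (2025) compute exactly for prediction-powered mean estimation. We know of no earlier estimator that combines (2) with the asymptotic variance of RIS, and of no earlier characterization like Corollary 1.

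Several of our ingredients are familiar. LIN is a regression control variate estimator. Reducing large weighted returns is the idea behind truncated importance sampling (Ionides 2008). For $I=\{0\}$, (3) is the shrinkage argument of Searls (1964). Testing a candidate on held-out data before leaving a baseline follows Thomas et al. (2015). Our step is to make the shrinkage pay for the errors of the switch, uniformly over environments.

### 6.3 Admissibility

The proof of Theorem 3 combines two classical methods. It isolates the most likely data sets on which two estimators differ, in the spirit of Godambe and Joshi (1965) and Brown (1981). It then integrates against a possibly improper prior, as in Karlin (1958).

## 7 Discussion of limitations

Our results are theoretical, and we report no experiments. The constant $C_0$ and the exponent $1/14$ are very conservative, so SRIS as defined leaves its fallback only at very large sample sizes. TEC has explicit constants, but its speed of convergence depends on the list of scores. Neither estimator removes the exponential dependence on the horizon that $V_*$ can have.

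Both estimators need the true behavior policy, as OIS does. Their guarantees concern squared error only.

Theorems 1 and 2 hold in any smaller class of environments, including MDPs. Theorem 3 uses the full class, with random returns and history-dependent dynamics. For $l=1$ this is the usual contextual bandit model. For longer horizons, an estimator that may assume the Markov property can do better than $V_*$ (Kallus and Uehara 2020; Yin and Wang 2020), and Theorem 3 does not apply to it.

## 8 Future work

It would be useful to find a safeguard with practical constants. A second problem is to find the analogue of Corollary 1 when the environment is known to be Markov. A third is to replace OIS in (2) by weighted importance sampling. That estimator always stays within the range of the return, so a different source of savings appears to be needed.

## 9 Conclusion

The asymptotic advantage of estimating the behavior policy can be kept while guaranteeing an MSE no larger than that of OIS at every sample size and in every environment. With finitely many states and actions, an environment admits such a gain exactly when OIS is inefficient there and the weighted return can leave $I^*$.

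## Appendix 1: Valid pairs

**Proof of Lemma 1** Let $I=[g_-,g_+]$. Since $v\in I$, we have $(\mathrm{clip}_I(f)-v)u\ge0$ pointwise. Hence

$$\mathrm{Cov}(f,u)=\mathbf E[(f-v)u]=q+\mathbf E[(\mathrm{clip}_I(f)-v)u]\ge q.$$

Now let $I=I^*$. Both $u$ and $f-u$ are nondecreasing functions of $f$, so their covariance is nonnegative. Thus $\mathrm{Cov}(f,u)\ge\mathrm{Var}(u)$.

With probability at least $p^l$, every action $A_t$ attains the minimum that defines $\rho(S_t)$. On this event $w\le\omega$. Since $g_-\le0\le g_+$, it follows that $f\in I^*$ and $u=0$ there. The Cauchy–Schwarz inequality gives $(\mathbf Eu)^2\le(1-p^l)q$, so $\mathrm{Var}(u)\ge p^lq$. ∎

## Appendix 2: Analysis of safeguarded RIS

In this appendix we prove Theorem 1. If $\tau\ge1$, then $\hat q\le1\le\tau$ and $\hat\varphi=0$, so part (a) follows from (3). We therefore assume $\tau<1$, which holds for all large $m$.

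The constants $C_1,C_2,C_3$ below are universal and do not depend on $C_0$. Put $\varepsilon=\tau^{-7/2}m^{-1/2}$. The definitions give

$$m\tau^{14}=\frac{C_0}{\kappa^2},\qquad\varepsilon^4=\frac{\kappa^2}{C_0m}\le1,\qquad\zeta=\frac{\tau\varepsilon}{\sqrt m}.\tag{6}$$

### Appendix 2.1: A uniform expansion

Define the population versions of the quantities in Sect. 3.2:

$$\Sigma=\mathbf E[\psi\psi^\top],\quad c=\mathbf E[f\psi],\quad\beta=(\Sigma_\tau)^{-1}c,\quad\Delta=c^\top\beta,\quad\varphi=\mathrm{clip}_{[0,1]}\Big(\frac{\min(\Delta,q)}\tau-1\Big).$$

Since $\Sigma_\tau\succeq\Sigma$,

$$\Delta=\max_x\,(2x^\top c-x^\top\Sigma_\tau x)\le\sup_x\,\mathbf E[f^2-(f-x^\top\psi)^2]\le1.$$

We also have $\beta^\top\Sigma_\tau\beta=\Delta$ and $\Sigma_\tau\succeq\tau\,\mathrm{Id}$. The same reasoning applies to the empirical distribution, so

$$\beta^\top\Sigma\beta\le\Delta,\qquad|\beta|\le\tau^{-1/2},\qquad|\hat\beta|\le\tau^{-1/2}.\tag{7}$$

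**Lemma 2** *Let $B_0=\varphi^4\beta^\top\bar\psi$, and define $W$ by $\mathrm{SRIS}=\mathrm{OIS}-B_0-W-\eta\bar u$. Then*

$$(\mathbf EW^2)^{1/2}\le C_1(\varphi+\varepsilon)^3\frac{\varepsilon\tau}{\sqrt m}.$$

*If $\varphi=0$, then also $|W|\le3\tau^{-1/2}\mathbf 1\{\hat q>\tau\}$.*

**Proof** Let $F=(\psi,f\psi,\psi\psi^\top,u^2)$, viewed as a Euclidean vector. Its norm is at most 2. Put $\xi=|\bar F-\mathbf EF|$ and $Z=\max(1,\sqrt m\,\xi)$.

We have $\mathbf E\xi\le2/\sqrt m$, and changing one trajectory changes $\xi$ by at most $4/m$. McDiarmid's inequality gives $\Pr(\sqrt m\,\xi\ge2+t)\le e^{-t^2/8}$. So $\mathbf EZ^{10}$ is bounded by a universal constant.

The map $M\mapsto M_\tau$ is the Frobenius projection onto the convex set of symmetric matrices $\succeq\tau\,\mathrm{Id}$. It is therefore nonexpansive, and $\|\hat\Sigma_\tau-\Sigma_\tau\|\le\xi$.

By (7), the maxima that define $\Delta$ and $\hat\Delta$ are attained in the ball of radius $\tau^{-1/2}$. Hence $|\hat\Delta-\Delta|\le2\xi\tau^{-1/2}+\xi/\tau\le3\xi/\tau$. Also $|\hat q-q|\le\xi$, and

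$$\hat\beta-\beta=(\hat\Sigma_\tau)^{-1}\{\hat c-c-(\hat\Sigma_\tau-\Sigma_\tau)\beta\}.$$

Using $\mathbf E\psi=0$ for the last bound below, we obtain

$$|\hat\varphi-\varphi|\le\frac{3Z}{\tau^2\sqrt m}\le3Z\varepsilon,\qquad|\hat\beta-\beta|\le2\xi\tau^{-3/2},\qquad|\bar\psi|\le\xi.\tag{8}$$

Let $B=\mathrm{OIS}-\widetilde{\mathrm{RIS}}-\eta\bar u$. By (4),

$$W=\hat\varphi^4B-B_0=(\hat\varphi^4-\varphi^4)B+\varphi^4(B-\beta^\top\bar\psi).$$

The clipping of RIS and the bound $|\eta\bar u|\le1/m\le\zeta$ give $|B-\hat\beta^\top\bar\psi|\le2\zeta$. With (6), (7) and (8), this yields

$$|B|\le\frac{3Z}{\sqrt{\tau m}},\qquad|B-\beta^\top\bar\psi|\le2\xi^2\tau^{-3/2}+2\zeta\le4Z^2\zeta.$$

By the mean value theorem and (8),

$$|\hat\varphi^4-\varphi^4|\le4(\varphi+3Z\varepsilon)^3\frac{3Z}{\tau^2\sqrt m}\le\frac{324\,Z^4(\varphi+\varepsilon)^3}{\tau^2\sqrt m}.$$

Since $\varphi^4\le(\varphi+\varepsilon)^3$, we conclude that $|W|\le976\,Z^5(\varphi+\varepsilon)^3\zeta$. The first claim follows from (6).

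If $\varphi=0$, then $W=\hat\varphi^4B$, which vanishes unless $\hat q>\tau$. Moreover $|B|\le\tau^{-1/2}+2\zeta\le3\tau^{-1/2}$, because $|\bar\psi|\le1$. ∎

### Appendix 2.2: The finite-sample inequality

**Proof of Theorem 1(a)** By the definition of $W$,

$$\mathrm{MSE}(\mathrm{OIS})-\mathrm{MSE}(\mathrm{SRIS})=2\mathbf E[(\bar f-v)(B_0+W+\eta\bar u)]-\mathbf E[(B_0+W+\eta\bar u)^2].$$

By Cauchy–Schwarz, $(B_0+W+\eta\bar u)^2\le\frac32B_0^2+6W^2+6\eta^2\bar u^2$. By (7) and the validity of $(I,\kappa)$,

$$\mathbf E[(\bar f-v)B_0]=\frac{\varphi^4\Delta}m,\qquad\mathbf EB_0^2\le\frac{\varphi^4\Delta}m,\qquad\mathbf E[(\bar f-v)\bar u]\ge\frac{\kappa q}m,\qquad\mathbf E\bar u^2\le q.$$

Also $\varphi^4\Delta\ge\varphi^4\tau$, since $\varphi>0$ forces $\Delta>\tau$. Substituting $\eta=\kappa/(6m)$, we get

$$\mathrm{MSE}(\mathrm{OIS})-\mathrm{MSE}(\mathrm{SRIS})\ge\frac{\varphi^4\tau}{2m}+\frac{\kappa^2q}{6m^2}-R,$$

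where $R=2\mathbf E|(\bar f-v)W|+6\mathbf EW^2$. It remains to prove

$$R\le\frac{\varphi^4\tau}{2m}+\frac{\kappa^2q}{12m^2}.\tag{9}$$

*Case 1: $q\ge\tau/2$.* We have $\mathbf E(\bar f-v)^2\le1/m$ and $(\varphi+\varepsilon)^3\varepsilon\tau\le8$. Lemma 2 and Cauchy–Schwarz therefore give $R\le C_2(\varphi+\varepsilon)^3\varepsilon\tau/m$. By Young's inequality, $C_2(\varphi+\varepsilon)^3\varepsilon\le\varphi^4/2+C_3\varepsilon^4$. Using (6) and $\tau\le2q$,

$$R\le\frac{\varphi^4\tau}{2m}+\frac{2C_3\kappa^2q}{C_0m^2}.$$

This gives (9) if $C_0\ge24C_3$.

*Case 2: $q<\tau/2$.* Here $\varphi=0$. The second claim of Lemma 2 and $|\bar f-v|\le2$ give $R\le66\,\tau^{-1}\Pr(\hat q>\tau)$.

The variables $X_i=u(H_i)^2-q$ are independent and centered, with $|X_i|\le1$ and $\mathbf EX_i^2\le q$. In the expansion of $\mathbf E(\sum_iX_i)^6$, each nonzero term involves at most three distinct indices and has absolute value at most $q$. There are at most $3^6m^3$ such terms. Markov's inequality gives

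$$\Pr(\hat q>\tau)\le\Pr(\hat q-q>\tau/2)\le\frac{6^6q}{m^3\tau^6}.$$

Since $m\tau^7\ge m\tau^{14}=C_0/\kappa^2$, we obtain $R\le66\cdot6^6\kappa^2q/(C_0m^2)$. This gives (9) if $C_0\ge12\cdot66\cdot6^6$.

Any $C_0$ that meets both requirements proves (a). ∎

### Appendix 2.3: Asymptotic behavior

**Proof of Theorem 1(b)** Fix an environment with $q>0$ and let $m\to\infty$, so that $\tau\to0$.

If $\Sigma x=0$, then $x^\top\psi=0$ almost surely and $x^\top c=0$. So $c$ lies in the range of $\Sigma$. For all small $\tau$ it follows that $\beta=\Sigma^+c$, where $\Sigma^+$ is the pseudoinverse. This $\beta$ attains the minimum that defines $V_\Pi$, and $\Delta=\sigma^2-V_\Pi$.

If $\Delta>0$, then $\varphi=1$ for all large $m$. If $\Delta=0$, then $\beta=0$. In both cases $B_0=\beta^\top\bar\psi$ for all large $m$. By Lemma 2, $\sqrt m(W+\eta\bar u)\to0$ in $L^2$. Hence

$$\sqrt m(\mathrm{SRIS}-v)-\sqrt m(\bar f-v-\beta^\top\bar\psi)\to0\quad\text{in }L^2.$$

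This gives the limit of the MSE, and the central limit theorem gives the limit law. ∎

**Proof of Theorem 1(c)** Now $\varphi=1$ for all large $m$. More precisely, $|\hat\Delta-\Delta|\le3\xi/\tau$ and $|\hat q-q|\le\xi$ tend to zero in probability, while $\min(\Delta,q)$ is eventually a positive constant. So $\Pr(\hat\varphi=1)\to1$. Since $m\zeta\to\infty$, it suffices to show that $\mathrm{RIS}-\mathrm{LIN}=O_P(1/m)$.

Suppose that Assumption 4 holds. Differentiating $\mathbf E\exp(\ell_\theta-\ell_{\theta_b})=1$ twice gives $\mathbf E\nabla^2\ell_{\theta_b}=-\Sigma$. With probability tending to one, $\hat\theta$ solves the likelihood equation. Taylor's theorem then gives

$$0=\bar\psi-\big(\Sigma+O_P(m^{-1/2})\big)(\hat\theta-\theta_b)+O(|\hat\theta-\theta_b|^2).$$

By consistency and nonsingularity, $\hat\theta-\theta_b=O_P(m^{-1/2})$, and hence $\hat\theta-\theta_b=\Sigma^{-1}\bar\psi+O_P(1/m)$. Expanding the definition of RIS,

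$$\mathrm{RIS}=\mathrm{OIS}-\hat c^\top(\hat\theta-\theta_b)+O_P(1/m)=\mathrm{OIS}-c^\top\Sigma^{-1}\bar\psi+O_P(1/m).$$

Also $\hat\Sigma_\tau=\hat\Sigma$ with probability tending to one, so $\hat\beta=\Sigma^{-1}c+O_P(m^{-1/2})$. Thus LIN has the same expansion.

For count-based RIS($n$), fix a reference action for each history segment and use one softmax parameter for each other action in the support of $\pi_b$. Segments of probability zero affect neither RIS nor LIN, so we delete their parameters. Scores from different time steps are uncorrelated. Hence $\Sigma$ is block diagonal, and each block is a positive expected visit count times a nonsingular multinomial information matrix. The empirical action frequencies converge to $\pi_b$ by the law of large numbers. Assumption 4 therefore holds for the reduced class. ∎

## Appendix 3: Analysis of tested error correction

We first construct the dense set of scores. For each $t$, take a countable algebra that generates the $\sigma$-field of $(S_0,A_0,\dots,S_t,A_t)$. Its simple functions with rational values are dense in the corresponding $L^2$ space for every $P$. Center each of them by subtracting its mean over $A_t\sim\pi_b(\cdot|S_t)$. Centering is a contraction in $L^2(P)$ and fixes functions that are already centered. The sums over $t$ of the centered functions are therefore dense among action scores.

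**Proof of Theorem 2** Since $\mathbf Ew=1$, we have $1-\mathbf E\min(w,M_j)=\mathbf E(w-M_j)_+$. Thus

$$\mathrm{gain}(b_j)-\mathbf E\Gamma_j=2\mathbf E\big[(w-M_j)_+\big(Gb_j+g_{\max}\|b_j\|_\infty\big)\big].$$

The right side is nonnegative. For a fixed score it tends to zero as the truncation level grows. By density,

$$\mathbf E\Gamma_j\le\mathrm{gain}(b_j),\qquad\sup_j\mathbf E\Gamma_j=\sigma^2-V_*.\tag{10}$$

Write $\mathrm{TEC}=(1-1/m)T_1+T_2/m$, where

$$T_1=\mathrm{OIS}-\frac Om\sum_{i>2k}\hat b(H_i),\qquad T_2=\mathrm{OIS}-\frac\kappa m\bar u.$$

By convexity of the square and by (3),

$$\mathrm{MSE}(\mathrm{TEC})\le\Big(1-\frac1m\Big)\mathrm{MSE}(T_1)+\frac1m\Big(\frac{\sigma^2}m-\frac{\kappa^2q}{m^2}\Big).\tag{11}$$

If $k=0$, then $T_1=\mathrm{OIS}$ and the claimed inequality follows. Let $k\ge1$ and put $\alpha=\kappa^2/(8m^7)$.

Given the first $2k$ trajectories, the variables $f(H_i)-v-O\,\hat b(H_i)$ with $i>2k$ are independent and centered. Their variance is $\sigma^2-O\,\mathrm{gain}(\hat b)$. Since $O$ and $\hat b$ are independent,

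$$m\,\mathrm{MSE}(T_1)=\sigma^2-\Big(1-\frac{2k}m\Big)\Pr(O=1)\,\mathbf E[\mathrm{gain}(\hat b)].\tag{12}$$

By Hoeffding's inequality and a union bound, with probability at least $1-2m\alpha$ every average in step 1 lies within $t_j$ of its mean. On this event, (10) and the selection rule give $\mathrm{gain}(\hat b)\ge\Delta_m$. Off this event, (10) and $L_j\le m$ give $\mathrm{gain}(\hat b)\ge-m\ge\Delta_m-2m$. Hence

$$\mathbf E[\mathrm{gain}(\hat b)]\ge\Delta_m-4m^2\alpha.$$

By a union bound and Markov's inequality, $\Pr(O=1)\le km^2q\le m^3q$. Now (12) gives

$$\mathrm{MSE}(T_1)\le\frac{\sigma^2}m-\Big(1-\frac{2k}m\Big)\Pr(O=1)\frac{\Delta_m}m+4m^4\alpha q.$$

The last term equals $\kappa^2q/(2m^3)$. Substituting into (11) proves the finite-sample inequality.

Finally, let $q>0$ and $m\to\infty$. Then $k\to\infty$, $k/m\to0$ and $\Pr(O=1)\to1$. Each fixed $j$ eventually belongs to $J$, and $t_j\to0$. By (10), $\liminf_m\Delta_m\ge\sigma^2-V_*$. This proves the asymptotic claim. ∎

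## Appendix 4: Proof of the converse

**Proof of Theorem 3** Let $d(D)=T(D)-\mathrm{OIS}(D)$, and suppose that $d(D^\circ)\ne0$ for a feasible data set $D^\circ$. We perturb a base environment so that $D^\circ$ has positive probability, and then examine the leading term of the difference in MSE.

*Step 1: the perturbation.* Let $Q$ be the law of the state-action path when every state is drawn uniformly from the states that occur in $D^\circ$ and actions follow $\pi_b$. For a path $z$ in the support of $Q$, let $\mathcal G(z)$ consist of 0 and all returns paired with $z$ in $D^\circ$. Let $\mathcal K$ be the finite set of trajectories $(z,g)$ with $g\in\mathcal G(z)$.

Let $y_0=0,y_1,\dots,y_\nu$ be the distinct values of $f$ on $\mathcal K$. For $h\in\mathcal K$, put $e(h)=(m+1)^j$ when $f(h)=y_j$.

For small $x>0$, define an environment $Q_x$ as follows. Draw $z\sim Q$. Select each $g\in\mathcal G(z)$ with $f(z,g)\ne0$ with probability $x^{e(z,g)-1}$. Spread the remaining probability evenly over the other elements of $\mathcal G(z)$, which include 0. Then for each $h\in\mathcal K$, the ratio $xQ_x(h)/x^{e(h)}$ tends to a positive limit $\lambda(h)$ as $x\to0$.

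Let $P^\circ$ be an environment with finite support $\mathcal K^\circ$ and value $v^\circ$, to be chosen below. Put $P_x=(1-x)P^\circ+xQ_x$. Its value $v_x$ tends to $v^\circ$.

*Step 2: the leading term.* Consider data sets with entries in $\mathcal K\cup\mathcal K^\circ$. Call an entry *old* if it lies in $\mathcal K^\circ$ and *new* otherwise. Let $e(D)$ be the sum of $e(h)$ over the new entries of $D$. Then

$$\frac{P_x^m(D)}{x^{e(D)}}\to\mu(D):=\prod_{h\text{ new}}\lambda(h)\prod_{h\text{ old}}P^\circ(h)>0.$$

Among the data sets with $d(D)\ne0$, let $\mathcal B$ contain those with the smallest $e(D)$. This set is nonempty because of $D^\circ$. It depends on $P^\circ$ only through $\mathcal K^\circ$.

The base-$(m+1)$ digits of $e(D)$ count the new entries with each value $y_j$. So all members of $\mathcal B$ have the same number $N$ of new entries and the same sum of $f$ over those entries.

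The hypothesis of the theorem at $P_x$ reads

$$\sum_DP_x^m(D)\{d(D)^2+2d(D)(\mathrm{OIS}(D)-v_x)\}\le0.$$

Divide by the power $x^{e(D)}$ common to $\mathcal B$ and let $x\to0$. This gives

$$\sum_{D\in\mathcal B}\mu(D)\{d(D)^2+2d(D)(\mathrm{OIS}(D)-v^\circ)\}\le0.\tag{13}$$

*Step 3: part (b).* Choose a finitely supported $P^\circ$ with $G=0$. Old entries have $f=0$, so OIS is constant on $\mathcal B$. Both estimators are unbiased, so $\sum_DP_x^m(D)d(D)=0$. The same limit gives $\sum_{\mathcal B}\mu(D)d(D)=0$. Now (13) says $\sum_{\mathcal B}\mu(D)d(D)^2\le0$, which is a contradiction.

*Step 4: part (a).* Here all $y_j$ lie in $I^*$. If $\omega=0$, use the base environment of Step 3. Then $\mathrm{OIS}=v^\circ=0$ on $\mathcal B$, and (13) is again a contradiction.

Let $\omega>0$. For $r\in(0,1)$, let $P^\circ$ start and remain in $s^*$. Let it return $G=\omega g_+/w$ with probability $r$ and $G=\omega g_-/w$ otherwise. On its paths $w\ge\omega$, so these returns lie in $[g_-,g_+]$. Under $P^\circ$, the weighted return takes only the two endpoints of $I^*$. The support $\mathcal K^\circ$ does not depend on $r$, and hence neither does $\mathcal B$.

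Apply the increasing affine map from $I^*$ onto $[0,1]$ to $f$, $T$, OIS and $v^\circ$. This preserves (13) and makes $v^\circ=r$. Let $Y\in[0,N]$ be the common sum of the rescaled $f$ over the new entries. Let $K(D)$ count the old entries at the upper endpoint, and put $\alpha_D=K(D)+Y\in[0,m]$. Then

$$\mathrm{OIS}(D)=\frac{\alpha_D}m,\qquad\mu(D)=\mu_0(D)\,r^{K(D)}(1-r)^{m-N-K(D)},$$

where $\mu_0(D)>0$ does not depend on $r$.

Multiply (13) by $r^{Y-1}(1-r)^{N-Y-1}$ and integrate over $[\delta,1-\delta]$, for $0<\delta<1/2$. Because

$$r^{\alpha-1}(1-r)^{m-\alpha-1}(\alpha-mr)=\frac{\mathrm d}{\mathrm dr}\,r^\alpha(1-r)^{m-\alpha},$$

the result is

$$\sum_{\mathcal B}\mu_0(D)d(D)^2\int_\delta^{1-\delta}r^{\alpha_D-1}(1-r)^{m-\alpha_D-1}\,\mathrm dr\le-\frac2m\sum_{\mathcal B}\mu_0(D)d(D)\Big[r^{\alpha_D}(1-r)^{m-\alpha_D}\Big]_\delta^{1-\delta}.$$

The right side stays bounded as $\delta\to0$. The left side would diverge if some $\alpha_D$ were 0 or $m$, so $0<\alpha_D<m$ throughout $\mathcal B$. But then the right side tends to zero while the left side tends to a positive number. This contradiction proves (a). ∎
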